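\documentclass[a4paper,10pt]{llncs}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\reach}[1]{\xrightarrow{#1}}
\newcommand{\freach}[1]{\xRightarrow{#1}}
\newcommand{\ind}{\mathbf{1}_{F}}
\newcommand{\lead}{\sim^{o}}

\begin{document}

\title{A Short Proof of Optimality for\\ Congruence Relations of B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Li, Tsay, Turrini, Vardi and Zhang associated with each $n$-state B\"uchi automaton a family of right congruences that saturates its language and has $2^{\bigO(n\log n)}$ classes. They showed that this size is asymptotically optimal in the worst case. We give a short, self-contained proof of their theorem, for the same relations. The upper bound rests on a dichotomy for finite words: when the lexicographic order on the reachable states recurs, either that order is a ranking which certifies rejection, or one of its levels certifies acceptance. The lower bound is a direct count, which gives $(n-2)!$ classes over a two-letter alphabet. The same arguments prove the worst-case optimality of their translation into saturated families of deterministic finite automata (FDFWs).
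\end{abstract}

\section{Introduction}
\label{sec:intro}

Congruence relations are the oldest tool for complementing nondeterministic B\"uchi automata on words (NBWs)~\cite{Buc62}. One sorts the finite words into finitely many classes so that, for classes $U$ and $V$, the automaton accepts either all of $UV^{\omega}$ or none of it. This property is called \emph{saturation}. For an NBW with $n$ states, the classical congruence achieves it with at most $3^{n^{2}}$ classes~\cite{SVW87}; see~\cite{TV26} for a recent account.

Fewer classes suffice if one right congruence reads the prefix and a second one, depending on the class of the prefix, reads the period. Such families of right congruences go back to Maler and Staiger~\cite{MS97}, and they underlie \emph{families of deterministic finite automata on words} (FDFWs)~\cite{ABF18}. Li, Tsay, Turrini, Vardi and Zhang~\cite{LTTVZ21} defined a saturating family with $2^{\bigO(n\log n)}$ classes. Their main theorem~\cite[Theorem~7]{LTTVZ21} states that it is asymptotically optimal in the worst case.

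Their proof of saturation selects a lexicographically greatest run among all accepting runs over one infinite word. It determines how this run passes through the ordered sets of reachable states, and then rebuilds it over a second infinite word. Their lower bound converts congruences to an FDFW, converts the FDFW to an NBW, and invokes Yan's lower bound for complementation~\cite{Yan08}. The other route to saturated FDFWs of this size that we know of goes through determinization to parity automata~\cite{ABF18}.

\emph{Contribution.}
We prove the theorem without comparing infinite runs and without using any result on complementation or determinization. We read a finite run as a binary number, and call the largest number that reaches a state its \emph{height}. Suppose that a word restores the order of the heights. If no height has grown, this order is a ranking that rules out acceptance. Otherwise, the highest level that has grown is reached from itself through accepting states. This dichotomy (Lemma~\ref{lem:dichotomy}) is the new step, and saturation follows from it by K\"onig's lemma (Lemma~\ref{lem:saturation}). The proof also shows that one of the two defining conditions of the period relation of~\cite{LTTVZ21} can be dropped.

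For the lower bound, we apply Michel's permutation argument~\cite{Mic88} directly to the classes (Lemma~\ref{lem:count}). One count over two letters gives the worst-case optimality of both the FDFW (Theorem~\ref{thm:fdfw-opt}) and the congruences (Theorem~\ref{thm:main}). Remarks~\ref{rmk:upper} and~\ref{rmk:lower} say which ingredients come from earlier work.

Two routine proofs are given in Appendix~\ref{app:proofs}. Appendix~\ref{app:connection} checks that our notation describes exactly the relations of~\cite{LTTVZ21}.

\section{Preliminaries}
\label{sec:prelim}

Let $\Sigma$ be a finite alphabet. We write $\Sigma^{*}$, $\Sigma^{+}$ and $\Sigma^{\omega}$ for the finite, nonempty finite and infinite words. For $V\subseteq\Sigma^{*}$, the set $V^{\omega}$ consists of the infinite concatenations of nonempty words of $V$.

\paragraph{NBWs.}
An NBW $\A=(Q,I,\delta,F)$ has a finite state set $Q$, initial states $I\subseteq Q$, transitions $\delta\colon Q\times\Sigma\to 2^{Q}$ and accepting states $F\subseteq Q$. A \emph{run} over $a_{1}a_{2}\cdots$ is a sequence $q_{0}q_{1}\cdots$ with $q_{i}\in\delta(q_{i-1},a_{i})$. It is \emph{initial} if $q_{0}\in I$. The language $\lang{\A}$ consists of the infinite words with an initial run that visits $F$ infinitely often. We write $p\reach{v}q$ if some run over $v$ leads from $p$ to $q$, and $p\freach{v}q$ if some such run visits $F$, endpoints included. We extend $\delta$ to sets and words as usual, put $P_{u}=\delta(I,u)$, and let $\ind$ be the indicator function of $F$.

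\paragraph{Congruence Relations.}
An equivalence $\sim$ on $\Sigma^{*}$ is a \emph{right congruence} (RC) if it is preserved by appending a letter. Its \emph{index} $|{\sim}|$ is its number of classes. If the index is finite, then for all words $x,y$,
\begin{equation}
\label{eq:power}
xy^{2k}\sim xy^{k}\quad\text{for some }k\geq 1 .
\end{equation}
Indeed, the classes of $x,xy,xy^{2},\dots$ form an eventually periodic sequence, and any large multiple of its period will do.

A \emph{family} $(\sim,\{\approx_{u}\})$ consists of an RC $\sim$ and, for each $u\in\Sigma^{*}$, an RC $\approx_{u}$ that depends only on the $\sim$-class of $u$, all of finite index.\footnote{If $\approx_{u}$ varies within a class, keep the relation of one representative per class. This preserves saturation.} Their classes are written $[u]$ and $[v]_{u}$. The \emph{size} of the family is $|{\sim}|+\sum_{[u]}|{\approx_{u}}|$. The family \emph{saturates} $L\subseteq\Sigma^{\omega}$ if, whenever $v\in\Sigma^{+}$ and $uv\sim u$, the set $[u][v]_{u}^{\omega}$ is contained in $L$ or disjoint from $L$.

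\paragraph{FDFWs.}
We take deterministic finite automata on words (DFWs) to be complete. An RC of finite index \emph{induces} a DFW whose states are its classes, with initial state $[\epsilon]$ and transitions $[x]\reach{a}[xa]$.

An FDFW $\F=(\M,\{\N_{s}\})$ has a \emph{leading} DFW $\M$ and a \emph{progress} DFW $\N_{s}$ for each state $s$ of $\M$~\cite{ABF18}. The states of these DFWs are its \emph{macrostates}. Let $\M(u)$ be the state that $\M$ reaches on $u$. A pair $(u,v)\in\Sigma^{*}\times\Sigma^{+}$ is \emph{normalized} if $\M(uv)=\M(u)$, and \emph{accepted} if moreover $\N_{\M(u)}$ accepts $v$. By~\eqref{eq:power}, every word $xy^{\omega}$ is represented by a normalized pair $(xy^{k},y^{k})$. We call $\F$ a \emph{saturated FDFW for $L$} if it accepts exactly the normalized pairs $(u,v)$ with $uv^{\omega}\in L$. Equivalently, $\F$ treats all normalized pairs for the same word alike, and its accepted pairs represent exactly the ultimately periodic words of $L$.

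From now on, $\A=(Q,I,\delta,F)$ is an NBW with $n$ states.

\section{Saturating Congruence Relations for NBWs}
\label{sec:upper}

We define the relations in Sect.~\ref{ssec:relations} and prove in Sect.~\ref{ssec:saturation} that they saturate $\lang{\A}$.

\subsection{Heights and Congruence Relations}
\label{ssec:relations}

The \emph{value} of a run $q_{0}\cdots q_{k}$ is the binary number $\sum_{i=0}^{k}\ind(q_{i})2^{-i}$. The \emph{height} $h_{u}(q)$ of $q\in P_{u}$ is the largest value of an initial run over $u$ that ends in $q$. A run attaining this value is a \emph{best} run to $q$. Thus $h_{u}(q)$ is a multiple of $2^{-|u|}$, and its last digit, the one of weight $2^{-|u|}$, is $\ind(q)$. We use two properties of heights.

\begin{description}
\item[(H1)] If a run over $v$ leads from $p\in P_{u}$ to $q$, then $h_{u}(p)\leq h_{uv}(q)$. The inequality is strict if the run visits $F$ after its first position.
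\item[(H2)] If a best run to $q$ over $uv$ is in state $p$ after $u$, then $h_{u}(p)$ is $h_{uv}(q)$ rounded down to a multiple of $2^{-|u|}$. If moreover $h_{u}(p)<h_{uv}(q)$, then $p\freach{v}q$.
\end{description}

For (H1), append the given run to a best run to $p$. For (H2), the rounded number is the value of the part of the run over $u$, and by (H1) the multiple $h_{u}(p)$ of $2^{-|u|}$ cannot be larger. A nonzero remainder comes from a later visit to $F$.

The \emph{rank} $r_{u}(q)\in\{1,\dots,n\}$ of $q\in P_{u}$ is the number of distinct values of $h_{u}$ that are at most $h_{u}(q)$. The states of equal rank form the \emph{levels} of $P_{u}$. To a run over $v$ that starts in $p\in P_{u}$ we assign the pair $(r_{u}(p),\beta)$, where $\beta=1$ if the run visits $F$ and $\beta=0$ otherwise. Pairs are ordered lexicographically. The \emph{label} $\ell_{u,v}(q)$ of $q\in P_{uv}$ is the largest pair of such a run ending in $q$. We regard $r_{u}$ and $\ell_{u,v}$ as partial functions on $Q$, with domains $P_{u}$ and $P_{uv}$.

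\begin{definition}[RCs $\lead$, $\approx^{\ell}_{u}$ and $\approx^{o}_{u}$]
\label{def:rc}
For $u,u',v,v'\in\Sigma^{*}$, let
\begin{align*}
u\lead u' &\iff r_{u}=r_{u'},\\
v\approx^{\ell}_{u}v' &\iff \ell_{u,v}=\ell_{u,v'},\\
v\approx^{o}_{u}v' &\iff \ell_{u,v}=\ell_{u,v'}\text{ and }uv\lead uv'.
\end{align*}
\end{definition}

The relations $\lead$ and $\approx^{o}_{u}$ are those of~\cite[Definitions~9 and~10]{LTTVZ21} (cf.\ Appendix~\ref{app:connection}). Our argument needs only the coarser relation $\approx^{\ell}_{u}$.

\begin{lemma}
\label{lem:size}
Both $(\lead,\{\approx^{\ell}_{u}\})$ and $(\lead,\{\approx^{o}_{u}\})$ are families, and
\[
|{\lead}|\leq(n+1)^{n},\qquad
|{\approx^{\ell}_{u}}|\leq(2n+1)^{n},\qquad
|{\approx^{o}_{u}}|\leq(n+1)^{n}(2n+1)^{n}.
\]
\end{lemma}

The reason is that ranks and labels can be updated letter by letter, and that there are only $n$ possible ranks and $2n$ possible labels. The update rules are in Appendix~\ref{app:proofs}.

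\subsection{Saturation}
\label{ssec:saturation}

When $uv\lead u$, reading $v$ may change the heights, but it keeps their order. We ask whether any of them has grown.

\begin{lemma}[Dichotomy]
\label{lem:dichotomy}
Let $u\in\Sigma^{*}$ and $v\in\Sigma^{+}$ with $uv\lead u$. Then one of the following holds.
\begin{description}
\item[(R)] $\ell_{u,v}(q)\leq(r_{u}(q),0)$ for all $q\in P_{u}$.
\item[(A)] There is a level $C$ of $P_{u}$ with $\ell_{u,v}(q)=(r_{u}(q),1)$ for all $q\in C$.
\end{description}
\end{lemma}

\begin{proof}
Put $h=h_{u}$ and $h'=h_{uv}$. These functions have the same domain $P$ and order it in the same way.

Suppose that $h'\leq h$ on $P$. For any run over $v$ from $p\in P$ to $q$, (H1) gives
\[
h(p)\leq h'(q)\leq h(q).
\]
If $h(p)=h(q)$, then by (H1) the run avoids $F$ after its first position. In particular $q\notin F$, as $v$ is nonempty, and so $p\notin F$, as $h(p)$ and $h(q)$ have the same last digit. Thus the run either starts at a lower rank than $q$, or starts at the same rank and avoids $F$. This is (R).

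Otherwise, let $C$ be the highest level on which $h'>h$, and let $q\in C$. No state $p$ above $C$ satisfies $p\reach{v}q$, since that would give
\[
h'(p)>h'(q)\geq h(p),
\]
contrary to the choice of $C$. Now take a best run to $q$ over $uv$, and let $p$ be its state after $u$. As $h(q)$ is a multiple of $2^{-|u|}$ below $h'(q)$, (H2) gives $h(p)\geq h(q)$. Hence $p\in C$. Then $h(p)=h(q)<h'(q)$, so $p\freach{v}q$ by (H2). This is (A).
\qed
\end{proof}

\begin{example}
Take an initial state $p$, an accepting state $f$, and transitions $p\reach{a,b}p$, $p\reach{a}f$ and $f\reach{a}f$. After $u=a$, the heights of $p$ and $f$ are $0$ and $1/2$. Both $v=a$ and $v=ba$ keep this order. The word $a$ raises the height of $f$ to $3/4$, so (A) holds with $C=\{f\}$. The word $ba$ lowers it to $1/8$, so (R) holds.
\end{example}

Conditions (R) and (A) depend on $v$ only through its labels. They therefore apply to every word in the class of $v$, which is what saturation requires.

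\begin{lemma}[Saturation Lemma]
\label{lem:saturation}
Let $u\in\Sigma^{*}$ and $v\in\Sigma^{+}$ with $uv\lead u$. For either family of Lemma~\ref{lem:size}, the set $[u][v]_{u}^{\omega}$ is disjoint from $\lang{\A}$ if \textup{(R)} holds, and contained in $\lang{\A}$ if \textup{(A)} holds. Hence both families saturate $\lang{\A}$.
\end{lemma}

\begin{proof}
Put $P=P_{u}$, $r=r_{u}$ and $\ell=\ell_{u,v}$. A word of $[u][v]_{u}^{\omega}$ has the form $w=u_{0}v_{1}v_{2}\cdots$, where $P_{u_{0}}=P$ and each $v_{j}$ is nonempty with $\ell_{u,v_{j}}=\ell$. Comparing domains gives $\delta(P,v_{j})=P_{uv}=P$.

Assume (R), and take an initial run over $w$. Let $q_{j}\in P$ be its state after $u_{0}v_{1}\cdots v_{j}$, and let the bit $\beta_{j}$ tell whether its part over $v_{j}$ visits $F$. Then
\[
(r(q_{j-1}),\beta_{j})\leq\ell(q_{j})\leq(r(q_{j}),0).
\]
So the rank never decreases, and it increases whenever $\beta_{j}=1$. This happens fewer than $n$ times, and therefore $w\notin\lang{\A}$.

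Assume (A). For each $j\geq1$ and $q\in C$ there is a state $p\in C$ with $p\freach{v_{j}}q$. Choosing states backwards, we obtain chains $q_{0}\freach{v_{1}}q_{1}\freach{v_{2}}\cdots\freach{v_{k}}q_{k}$ with all $q_{j}\in C$, for every $k$. Under the prefix order these chains form an infinite, finitely branching tree, so K\"onig's lemma gives an infinite chain. It starts in $C\subseteq P_{u_{0}}$, and therefore $w\in\lang{\A}$.
\qed
\end{proof}

This finishes the upper bound. The other two items of the saturation lemma in~\cite[Lemma~13]{LTTVZ21} follow by the usual Ramsey argument (Appendix~\ref{app:proofs}). Our theorems do not use them.

\begin{corollary}
\label{cor:cover}
For either family, the sets $[u][v]_{u}^{\omega}$ with $v\in\Sigma^{+}$ and $uv\lead u$ cover $\Sigma^{\omega}$. The union of those disjoint from $\lang{\A}$ is $\Sigma^{\omega}\setminus\lang{\A}$.
\end{corollary}

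\begin{remark}
\label{rmk:upper}
Heights are the \emph{profiles} of Fogarty \emph{et al.}~\cite{FKWV13}, read as numbers. The order they define comes from the trees of Muller and Schupp~\cite{MS95} and of K\"ahler and Wilke~\cite{KW08}, and it also appears in~\cite{AU18}. Certifying rejection by ranks is a familiar idea~\cite{KV01}. The closest precedent for labels and for condition (R) is the work of Breuers, L\"oding and Olschewski~\cite{BLO12}; see also~\cite[Sect.~7.3]{Wil16}. They group rejecting periods by a preorder on the states, which their complement automaton guesses. Computing labels relative to the profile order is the idea of~\cite{LTTVZ21}.

Lemma~\ref{lem:dichotomy} adds that, on a rejecting loop, the profile order is itself such a certificate. The proof in~\cite{LTTVZ21} instead starts from an accepted word and needs a lexicographically greatest accepting run over it~\cite[Lemma~14]{LTTVZ21}. The existence of that run takes a separate limit argument, given in~\cite[Lemma~3.3]{FKWV13}. The run is then transferred to another word with the help of~\cite[Lemmas~8 and~9]{LTTVZ21}. Of all this we keep only the elementary facts (H1) and (H2) and the backward choice of states, which now takes place in a single level.
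\end{remark}

\section{Connection to FDFWs and Optimality}
\label{sec:optimal}

We first turn the congruences into an FDFW, and then prove one lower bound that covers both.

\begin{definition}
\label{def:fdfw}
Fix either family of Lemma~\ref{lem:size}. The leading and progress DFWs of the FDFW $\F$ are those induced by its RCs. A progress macrostate $[v]_{u}$ is accepting if $\ell_{u,v}$ has domain $P_{u}$ and satisfies \textup{(R)}.
\end{definition}

\begin{theorem}
\label{thm:fdfw}
$\F$ is a saturated FDFW for $\Sigma^{\omega}\setminus\lang{\A}$ with $2^{\bigO(n\log n)}$ macrostates. With the relations $\approx^{\ell}_{u}$, it has at most $(n+1)^{n}\bigl(1+(2n+1)^{n}\bigr)$ macrostates.
\end{theorem}

\begin{proof}
A pair $(u,v)$ is normalized iff $uv\lead u$. By Lemmas~\ref{lem:dichotomy} and~\ref{lem:saturation}, such a pair satisfies (R) iff $uv^{\omega}\notin\lang{\A}$. The bounds follow from Lemma~\ref{lem:size}.
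\qed
\end{proof}

With the relations $\approx^{o}_{u}$, the FDFW $\F$ has the same macrostates, transitions and accepted pairs as that of~\cite[Definition~11]{LTTVZ21}.

For the lower bound, let $n\geq4$ and $m=n-2$. The NBW $\A_{n}$ over $\{a,b\}$ has the initial states $\Z_{m}=\{0,\dots,m-1\}$ and two further states $g$ and $f$. Only $f$ is accepting. The transitions are, for $k\in\Z_{m}$,
\[
k\reach{a}(k-1)\bmod m,\qquad k\reach{b}k,\qquad
0\reach{b}g\reach{b}f\reach{b}0,\qquad f\reach{a}f .
\]

\begin{lemma}
\label{lem:words}
There are $m!$ nonempty words $z$ such that $z^{\omega}\notin\lang{\A_{n}}$ for each of them, while for any two distinct ones $z,z'$, the NBW $\A_{n}$ accepts every infinite concatenation of copies of $z$ and $z'$ that uses both infinitely often.
\end{lemma}

\begin{proof}
For $i,j\in\Z_{m}$, let $e_{ij}=a^{i}\,bb\,a^{m-i+j}\,b\,a^{m-j}$, and consider the runs over $e_{ij}$ from $k\in\Z_{m}$. The run that stays in $\Z_{m}$ returns to $k$ and avoids $f$. Any other run enters $g$. As $g$ has no $a$-transition, it must do so on the first $b$, which is possible exactly when $k=i$. It then waits in $f$, moves to $0$ on the last $b$, and ends in $j$. In short, $e_{ij}$ lets every state stay where it is, and lets $i$ move to $j$ through $f$.

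For each linear order $\prec$ on $\Z_{m}$, let $z$ be a concatenation of all $e_{ij}$ with $i\prec j$. An initial run over $z^{\omega}$ moves up in $\prec$ at each passage through $f$ and never moves down, so it is not accepting. For two different orders there are $i,j$ with $i\prec j$ and $j\prec' i$. Over a concatenation that uses both $z$ and $z'$ infinitely often, a run can start in $i$ and move back and forth between $i$ and $j$ forever, so the word is accepted. In particular $z\neq z'$.
\qed
\end{proof}

To treat congruences and FDFWs together, we say that a family $(\sim,\{\approx_{u}\})$ \emph{respects} $L$ if, for all $u\in\Sigma^{*}$ and $x,y\in\Sigma^{+}$,
\[
ux\sim u\sim uy\ \text{ and }\ x\approx_{u}y
\quad\text{imply}\quad
(ux^{\omega}\in L\iff uy^{\omega}\in L).
\]

\begin{lemma}
\label{lem:count}
Every family that respects $\lang{\A_{n}}$ has $\sum_{[u]}|{\approx_{u}}|\geq(n-2)!$.
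\end{lemma}

\begin{proof}
For each word $z$ of Lemma~\ref{lem:words}, use~\eqref{eq:power} twice: choose a positive power $u$ of $z$ with $uu\sim u$, and then a positive power $v$ of $u$ with $vv\approx_{u}v$. Note that $uv\sim u$. We claim that the $m!$ pairs $([u],[v]_{u})$ are distinct.

Suppose that $z\neq z'$ give $u\sim u'$ and $v\approx_{u}v'$. Then $\approx_{u}$ and $\approx_{u'}$ coincide, and
\[
uvv'\sim u'v'\sim u,\qquad vv'\approx_{u}v'v'\approx_{u}v'\approx_{u}v .
\]
So $uv^{\omega}$ and $u(vv')^{\omega}$ are both accepted or both rejected. But by Lemma~\ref{lem:words}, the first word, which is $z^{\omega}$, is rejected, and the second is accepted.
\qed
\end{proof}

\begin{theorem}
\label{thm:fdfw-opt}
For $n\geq4$, every saturated FDFW for $\{a,b\}^{\omega}\setminus\lang{\A_{n}}$ has at least $(n-2)!$ macrostates. Hence the translation of Definition~\ref{def:fdfw} into saturated FDFWs is asymptotically optimal in the worst case.
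\end{theorem}

\begin{proof}
Given such an FDFW, let $\sim$ relate the words that reach the same state of $\M$, and let $\approx_{u}$ relate those that reach the same state of $\N_{\M(u)}$. If $x,y\in\Sigma^{+}$ satisfy $ux\sim u\sim uy$ and $x\approx_{u}y$, then $(u,x)$ and $(u,y)$ are normalized, and both or neither are accepted. So this family respects $\lang{\A_{n}}$, and Lemma~\ref{lem:count} applies.
\qed
\end{proof}

\begin{remark}
\label{rmk:lower}
Lemma~\ref{lem:words} is a two-letter version of Michel's construction~\cite{Mic88}, in which each permutation gives a rejected word and mixing two permutations creates an accepting cycle. Replacing the letters of a large alphabet by words, as we do with $e_{ij}$, is also standard; see~\cite{Yan08}. The saving over~\cite{LTTVZ21} lies in Lemma~\ref{lem:count}. Right congruences are deterministic, so a single collision of classes is already a contradiction, and no complementary NBW has to be built or analysed.
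\end{remark}

We can now state the main theorem of~\cite{LTTVZ21}, with explicit bounds.

\begin{theorem}
\label{thm:main}
The right congruences $(\lead,\{\approx^{o}_{u}\})$ are asymptotically optimal, in the worst case, among all saturating families. More precisely:
\begin{enumerate}
\item For every NBW $\A$ with $n$ states, they saturate $\lang{\A}$ and have size at most $(n+1)^{n}+(n+1)^{2n}(2n+1)^{n}\in2^{\bigO(n\log n)}$.
\item For every $n\geq4$, each family that saturates the language of the $n$-state, two-letter NBW $\A_{n}$ has size at least $(n-2)!\in2^{\Omega(n\log n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~(1) follows from Lemmas~\ref{lem:size} and~\ref{lem:saturation}. A family that saturates a language also respects it, since $x\approx_{u}y$ puts both $ux^{\omega}$ and $uy^{\omega}$ in $[u][x]_{u}^{\omega}$. So Item~(2) follows from Lemma~\ref{lem:count}.
\qed
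\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We have derived the optimality of the right congruences of~\cite{LTTVZ21} from a comparison of heights before and after one loop, and from a count of classes. The only tool about infinite objects in the proof is one application of K\"onig's lemma. The argument also makes the FDFW explicit: whether a macrostate is accepting is decided by comparing at most $n$ labels with ranks. For the coarser family our upper bound is $2^{(2+o(1))n\log_{2}n}$, while our lower bound is $2^{(1-o(1))n\log_{2}n}$. We have not determined the best constant in the exponent.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:size}]
Let $a\in\Sigma$. For $q\in P_{ua}$ we have
\[
h_{ua}(q)=\max_{p}h_{u}(p)+\ind(q)\,2^{-|u|-1},
\]
where $p$ ranges over the states of $P_{u}$ with $p\reach{a}q$. Distinct values of $h_{u}$ differ by at least $2^{-|u|}$. So $h_{ua}$ orders the states lexicographically by the pairs $(\max_{p}r_{u}(p),\ind(q))$. Hence $r_{u}$ and $a$ determine $r_{ua}$, and $\lead$ is an RC.

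For $q\in P_{uva}$, let $(k,\beta)$ be the largest label $\ell_{u,v}(p)$ of a state $p\in P_{uv}$ with $p\reach{a}q$. Extending a run by $q$ keeps the rank in its pair, and sets the bit to $1$ if $q\in F$. This operation on pairs is monotone, so
\[
\ell_{u,va}(q)=\bigl(k,\max\{\beta,\ind(q)\}\bigr).
\]
Hence $\ell_{u,v}$ and $a$ determine $\ell_{u,va}$, and $\approx^{\ell}_{u}$ is an RC. So is $\approx^{o}_{u}$, being an intersection of two RCs. Both depend only on the $\lead$-class of $u$, because $\ell_{u,v}$ and $r_{uv}$ are determined by $r_{u}$ and $v$.

There are $(n+1)^{n}$ partial functions from $Q$ to $\{1,\dots,n\}$, and $(2n+1)^{n}$ from $Q$ to $\{1,\dots,n\}\times\{0,1\}$. This gives the three bounds.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:cover}]
Let $w\in\Sigma^{\omega}$. Infinitely many prefixes of $w$ lie in one class $[u]$. Colour each pair $x,xy$ of these prefixes, with $y\in\Sigma^{+}$, by the class $[y]_{u}$. By Ramsey's theorem, a finite colouring of the pairs of an infinite set has an infinite subset whose pairs all have the same colour. This gives $w=u_{0}v_{1}v_{2}\cdots$ with $u_{0}\lead u_{0}v_{1}\lead u$ and with all $v_{j}$ nonempty and in $[v_{1}]_{u}$. Thus $w\in[u][v_{1}]_{u}^{\omega}$ and $uv_{1}\lead u$. The second statement now follows from Lemma~\ref{lem:saturation}.
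\qed
\end{proof}

\section{Connection to the Relations Defined by Li et al.}
\label{app:connection}

We recall the definitions of~\cite{LTTVZ21} and check that they agree with Definition~\ref{def:rc}.

\paragraph{The relation for prefixes.}
In~\cite{LTTVZ21}, initial runs over $u$ are compared by the lexicographic order of their images under $\ind$, and states are compared by their maximal runs. Two words are equivalent if they give the same ordered partition of the same set of reachable states. Binary sequences of equal length compare lexicographically as their values do. So the maximal runs are our best runs, the ordered partition is the sequence of levels, and the relation is $\lead$.

\paragraph{The relation for periods.}
In~\cite{LTTVZ21}, the words $v$ and $v'$ are equivalent for $u$ if $uv\lead uv'$ and, for each $q\in P_{uv}$, the following data are the same for $v$ and $v'$:
\begin{enumerate}
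\item[(i)] the highest level of $P_{u}$ that contains a state $p$ with $p\reach{v}q$;
\item[(ii)] whether $p\freach{v}q$, where $p$ is the state after $u$ on a best run to $q$ over $uv$.
\end{enumerate}
Let $\ell_{u,v}(q)=(k,\beta)$. The level in (i) is the level of rank $k$. Take any $p$ as in (ii). By (H1) and (H2), no state of $P_{u}$ that reaches $q$ over $v$ is higher than $p$. So $p$ has rank $k$, and $p\freach{v}q$ implies $\beta=1$.

Conversely, if $\beta=1$, then $p'\freach{v}q$ for some $p'$ of the same height as $p$. If $p'\in F$, then $p\in F$, since the two heights have the same last digit. If $p'\notin F$, then (H1) gives $h_{u}(p)=h_{u}(p')<h_{uv}(q)$, and (H2) applies. In both cases $p\freach{v}q$.

Thus (i) and (ii) are exactly the two components of $\ell_{u,v}(q)$, whichever best run is chosen, and the relation is $\approx^{o}_{u}$.

\end{document}
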